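\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ferr}{\widehat{f}_{err}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Spherical perceptron with limited errors -- capacity bounds\\ one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Gardner and Derrida predicted how many random patterns a spherical perceptron can store when a given fraction of them may be stored incorrectly. Stojnic \cite{Sto} proved that their prediction is an upper bound and then gave a second, lowered bound. Both proofs rest on Gordon's min-max comparison theorems. In this paper we prove both bounds with no comparison theorem and no Gaussian concentration of measure. We reveal the columns of the pattern matrix one by one. A single integration along a rotation shows that each column multiplies a certain Gaussian average by at most $\sqrt{1+\theta}$ in expectation, where $\theta>0$ is a free parameter. Markov's inequality does the rest. A small $\theta$ gives the Gardner--Derrida bound, and a general $\theta$ gives the lowered bound, with an explicit failure probability in every dimension.

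\vspace*{0.25in}\noindent{\bf Index Terms: Spherical perceptron; capacity with errors; Gaussian matrices}.

\section{Introduction}

The storage capacity of a perceptron is the largest number of random patterns per weight that it can memorize. Gardner \cite{Gar} computed it for spherical weights by the replica method, and Gardner and Derrida \cite{GD} extended the computation to memories that may make errors. Allowing errors makes the problem nonconvex, since one must also choose which patterns to give up. The main result of \cite{Sto}, Theorem 6 there, is that the Gardner--Derrida value is nevertheless a rigorous upper bound. Theorem 8 of the same paper refines that bound.

The proof of the first result compares two Gaussian processes, indexed by weights, error sets and dual variables, by Gordon's theorem \cite{Gor85,Gor88}. It then applies concentration to the comparison process. The second result needs in addition an exponential form of Gordon's theorem, concentration of the optimal value, and the asymptotics of two exponential moments.

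Here one calculation in one real variable, Lemma \ref{lem:one}, replaces all of these. It uses the rotation invariance of a pair of Gaussian vectors and the almost everywhere differentiability of Lipschitz functions. It is not a proof of Gordon's theorem written out in a special case. There is no second process, no interpolation of covariances, no smoothing of the minimum and no discretization of the sphere.

Section \ref{sec:setup} fixes the model, Section \ref{sec:known} reviews earlier work and the ideas we borrow, and Section \ref{sec:errors} describes the problem with errors. The whole proof of the main bound is in Section \ref{sec:upper}. Section \ref{sec:lower} derives the lowered bound, and Section \ref{sec:conc} has closing remarks.

\section{Mathematical setup}
\label{sec:setup}

Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries. Its rows are the patterns, and its columns are denoted by $h_1,\dots,h_n\in\R^m$. Given a threshold $\kappa\in\R$, a unit vector $x\in\R^n$ stores pattern $i$ if $(Hx)_i\ge\kappa$. In asymptotic statements $m=\alpha n$ with $\alpha>0$ fixed. An event has \emph{overwhelming probability} if the probability of its complement decays exponentially in $n$.

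Throughout, $g$ is a standard normal vector in $\R^m$, independent of $H$, and $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Norms are Euclidean, $a_+=\max(a,0)$, and $a_+^2=(a_+)^2$.

\section{Spherical perceptron -- known results}
\label{sec:known}

\subsection{Capacity results}

Without errors and with $\kappa=0$ the capacity is $2$ \cite{Wen,Cov}. For $\kappa\ge0$, Gardner's value $1/E(\kappa-Z)_+^2$ was proved by Shcherbina and Tirozzi \cite{ST}. Stojnic \cite{StoGar} reproved it with Gordon's theorem and showed that it remains an upper bound for $\kappa<0$. The exponential refinement was applied to negative thresholds in \cite{StoNeg}, and later in \cite{MZZ}.

Montanari and Zhou \cite{MZ} showed that the limiting empirical laws of the coordinates of $Hx$ lie within quadratic Wasserstein distance $1/\sqrt\alpha$ of the normal law. This gives another route to the Gardner--Derrida bound, but it too goes through Gordon's theorem. Recent preprints treat the free energy for nonconvex losses: \cite{CCGM} obtains upper bounds by spin glass interpolation, and \cite{OAI} gives an exact variational formula. We use none of these results.

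\subsection{Related techniques}

The rotation in Lemma \ref{lem:one} is the one in the Maurey--Pisier proof of Gaussian concentration \cite{Pis}. Controlling a supremum by the expected upward variation is in the spirit of Rice's method \cite{Rice}. When $F$ is the distance to a convex cone, the average $W(F)$ defined below is, up to normalization, the conic Wills functional of McCoy and Tropp \cite[Remark 4.7]{MT}. For such cones, the case $r=0$ of Lemma \ref{lem:all} can be obtained from the conic Steiner and Crofton formulas \cite{ALMT,MT}. For the error-free problem, a criterion resembling (\ref{eq:simple}), but with an unspecified constant, appears in \cite{MZ}. The truncation (\ref{eq:trunc}) is the Lagrangian bound of \cite{Sto}, which we reprove in a line.

What we add is Lemma \ref{lem:one}, which needs neither convexity nor a cone, and its iteration. We are not aware of an earlier occurrence of this argument.

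\section{Storage with errors}
\label{sec:errors}

Fix an error fraction $f\in[0,1)$, called $f_{wb}$ in \cite{Sto}. The feasibility problem is
\begin{equation}
\text{find $x$ with $\|x\|=1$ and $(Hx)_i\ge\kappa$ for at least $(1-f)m$ indices $i$.}
\label{eq:feas}
\end{equation}
Let $\mathcal D$ be the set of $d\in\{0,1\}^m$ with exactly $\lceil(1-f)m\rceil$ ones. The quantity studied in \cite{Sto} is
\begin{equation}
\xi_{wb}=\min_{\|x\|=1}G(Hx),\qquad
G(y)=\min_{d\in\mathcal D}\ \max_{\lambda\ge0,\,\|\lambda\|=1}\lambda^T\diag(d)(\kappa\mathbf 1-y).
\label{eq:xi}
\end{equation}
The function $G$ is $1$-Lipschitz, being a min-max of $1$-Lipschitz functions. The maximum of $\lambda^Tv$ over the allowed $\lambda$ equals $\|v_+\|$ if $v$ has a positive coordinate, and is nonpositive otherwise. Hence
\begin{equation}
G(y)_+^2=\min_{d\in\mathcal D}\sum_{i=1}^m d_i(\kappa-y_i)_+^2,
\label{eq:Gplus}
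\end{equation}
and (\ref{eq:feas}) is feasible exactly when $\xi_{wb}\le0$.

For $f\le\Phi(\kappa)$, define $\tau\in[0,\infty]$ and $\ferr$ by
\begin{equation}
\Phi(\kappa-\tau)=f,\qquad \ferr=\int_{\kappa-\tau}^{\kappa}(\kappa-z)^2\varphi(z)\,dz.
\label{eq:GD}
\end{equation}
In the notation of \cite{Sto}, $\tau^2=\widehat{\nu_{wb}}$. The capacity predicted in \cite{GD} is $1/\ferr$. It is not expected to be exact for $f>0$ \cite{Bou}.

The condition $f\le\Phi(\kappa)$ is implicit in \cite{GD,Sto}, since otherwise the equation for $\tau$ has no nonnegative solution. It is also necessary. A fixed $x$ misses a fraction $\Phi(\kappa)+o(1)$ of the patterns, so the capacity is infinite when $f>\Phi(\kappa)$.

\section{Upper bounds on the storage capacity}
\label{sec:upper}

\subsection{Probabilistic analysis}

Fix $\theta>0$. For a $1$-Lipschitz function $F:\R^m\to[0,\infty)$ and a vector $h\in\R^m$, put
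\begin{equation}
W(F)=E\,e^{-\theta F(g)^2/2},\qquad
(T_hF)(y)=\inf_{|t|<\pi/2}\frac{F(y\cos t+h\sin t)}{\cos t}.
\label{eq:T}
\end{equation}
The expectation in $W$ is over $g$ only. The operation $T_h$ optimizes over one new direction. Thanks to the division by $\cos t$, the function $T_hF$ is again nonnegative and $1$-Lipschitz, so the operation can be repeated. The infimum may be taken over rational $t$, which settles measurability.

\begin{lemma}[One column]
\label{lem:one}
If $F:\R^m\to[0,\infty)$ is $1$-Lipschitz and $h$ is standard normal in $\R^m$, then
\[
E\,W(T_hF)\le\sqrt{1+\theta}\;W(F).
\]
\end{lemma}

\begin{proof}
Take $g$ independent of $h$, and let $g_t=g\cos t+h\sin t$. For each $t$, the vectors $g_t$ and $g_t'=-g\sin t+h\cos t$ are independent and standard normal. Set
\[
u_t=F(g_t),\qquad \psi(t)=\exp\Big(-\frac{\theta u_t^2}{2\cos^2t}\Big),\qquad |t|<\pi/2.
\]
Then $E\psi(0)=W(F)$ and $E\sup_t\psi(t)=E\,W(T_hF)$. The function $\psi$ is locally Lipschitz, so on $t\ge0$ it exceeds $\psi(0)$ by at most $\int_0^{\pi/2}\psi'(t)_+\,dt$. Replacing $h$ by $-h$ handles $t\le0$. Therefore
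\begin{equation}
E\,W(T_hF)\le W(F)+2\int_0^{\pi/2}E\big[\psi'(t)_+\big]\,dt.
\label{eq:ftc}
\end{equation}

Fix $t\in(0,\pi/2)$. By Rademacher's theorem $F$ is almost surely differentiable at $g_t$, and then
\[
\psi'(t)=\theta\,\psi(t)\,\frac{u_t}{\cos^2t}\,\big(-\nabla F(g_t)^Tg_t'-u_t\tan t\big).
\]
Given $g_t$, the variable $-\nabla F(g_t)^Tg_t'$ has the law of $\sigma Z$ with $\sigma=\|\nabla F(g_t)\|\le1$. For $w\ge0$,
\[
E(\sigma Z-w)_+\le E(Z-w)_+=\varphi(w)-w\Phi(-w)=:L(w).
\]
Since $u_t$ has the law of $u=F(g)$, and $1/\cos^2t=1+\tan^2t$, we get
\[
E\big[\psi'(t)_+\big]\le E\Big[e^{-\theta u^2/2}\;\theta L(u\tan t)\,e^{-\theta(u\tan t)^2/2}\,\frac{u}{\cos^2t}\Big].
\]
Integrate over $t$ inside the expectation and substitute $w=u\tan t$. (If $u=0$, the integrand vanishes.) This gives
\[
\int_0^{\pi/2}E\big[\psi'(t)_+\big]\,dt\le W(F)\int_0^\infty\theta L(w)e^{-\theta w^2/2}\,dw.
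\]
Finally, integrating the term $\theta we^{-\theta w^2/2}\,\Phi(-w)$ by parts,
\[
\int_0^\infty\theta L(w)e^{-\theta w^2/2}\,dw
=(1+\theta)\int_0^\infty\varphi(w)e^{-\theta w^2/2}\,dw-\frac12
=\frac{\sqrt{1+\theta}-1}{2}.
\]
Inserting this in (\ref{eq:ftc}) proves the lemma.
\end{proof}

The constant is exact. For $F(y)=\|y\|$, the function $T_hF$ is the distance to the line through $h$, and $W$ passes from $(1+\theta)^{-m/2}$ to $(1+\theta)^{-(m-1)/2}$. So the lemma says that a new column removes at most one Gaussian degree of freedom, whatever $F$ is. We now apply it $n$ times.

\begin{lemma}[All columns]
\label{lem:all}
For every $1$-Lipschitz $G:\R^m\to\R$, every $r\in\R$ and every $\theta>0$,
\begin{equation}
P\Big(\min_{\|x\|=1}G(Hx)\le r\Big)\le(1+\theta)^{n/2}\,E\,e^{-\theta(G(g)-r)_+^2/2}.
\label{eq:main}
\end{equation}
\end{lemma}

\begin{proof}
Let $F_0=(G-r)_+$ and $F_j=T_{h_j}F_{j-1}$. Since $h_j$ is independent of $F_{j-1}$, Lemma \ref{lem:one} gives
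\[
E\,W(F_n)\le(1+\theta)^{n/2}\,W(F_0).
\]
By induction on $j$,
\[
F_j(y)=\inf\Big\{\frac{F_0(x_0y+x_1h_1+\dots+x_jh_j)}{x_0}:\ x_0>0,\ x_0^2+\dots+x_j^2=1\Big\}.
\]
Indeed, step $j$ replaces $x_0$ by the pair $(x_0\cos t,\,x_0\sin t)$, and these are polar coordinates in a half-plane.

Suppose that $G(Hx)<r$ for some unit $x$. Then $F_0$ vanishes near $Hx$. For any $y$ we thus have $F_0\big(x_0y+\sqrt{1-x_0^2}\,Hx\big)=0$ once $x_0>0$ is small enough. Hence $F_n\equiv0$ and $W(F_n)=1$. Markov's inequality now gives (\ref{eq:main}) with ``$<r$'' on the left. Apply this at $r'>r$ and let $r'\downarrow r$.
\end{proof}

\subsection{Estimating $G(g)$}

From now on $G$ is the function in (\ref{eq:xi}). For $\nu\ge0$, define the i.i.d.\ variables
\[
Y_i=\min\{(\kappa-g_i)_+^2,\nu\}-\nu f.
\]
When $f=0$ we also allow $\nu=\infty$, with $\nu f=0$. Truncate each term in (\ref{eq:Gplus}) at $\nu$. Any $d\in\mathcal D$ omits at most $fm$ terms, each now at most $\nu$, so
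\begin{equation}
G(g)_+^2\ge\sum_{i=1}^mY_i.
\label{eq:trunc}
\end{equation}
Choose $\nu=\tau^2$. The event $g_i<\kappa-\tau$ has probability $f$, so its contribution cancels $\nu f$, and $EY_i=\ferr$.

Let $f<\Phi(\kappa)$, so that $\ferr>0$, and let $\rho<(\alpha\ferr)^{1/2}-1$. Pick $a>0$ with $1+\rho<a<(\alpha\ferr)^{1/2}$. By (\ref{eq:trunc}) and Markov's inequality, for $s>0$,
\[
P\big(G(g)<a\sqrt n\big)\le\big(e^{sa^2}(Ee^{-sY_1})^\alpha\big)^n.
\]
At $s=0$ the base equals $1$ and has right derivative $a^2-\alpha\ferr<0$. For a small $s$ it therefore equals $e^{-\delta}$ with $\delta>0$. Apply Lemma \ref{lem:all} with $\theta=\delta$ and $r=\rho\sqrt n$, and split the expectation according to whether $G(g)<a\sqrt n$:
\begin{equation}
P\big(\xi_{wb}\le\rho\sqrt n\big)\le e^{\delta n/2}\Big(e^{-\delta n}+e^{-\delta(a-\rho)^2n/2}\Big).
\label{eq:tail}
\end{equation}
We have arrived at the main theorem.

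\begin{theorem}[{\cite[Theorem 6]{Sto}}]
\label{thm:main}
Let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, where $m=\alpha n$. Fix $\alpha>0$, $\kappa\in\R$ and $0\le f\le\Phi(\kappa)$, and let $\xi_{wb}$ and $\ferr$ be as in (\ref{eq:xi}) and (\ref{eq:GD}). For every constant
\[
\rho<\sqrt{\alpha\ferr}-1,
\]
one has $\xi_{wb}>\rho\sqrt n$ with overwhelming probability.
\end{theorem}

\begin{proof}
If $f<\Phi(\kappa)$, the right side of (\ref{eq:tail}) decays exponentially because $a-\rho>1$. If $f=\Phi(\kappa)$, then $\rho<-1$. On the other hand $\xi_{wb}\ge0$ as soon as $fm\ge1$, since $\lambda$ can be placed on a coordinate with $d_i=0$.
\end{proof}

The formulation in \cite{Sto} is the case $\rho=(1-\epsilon_1^{(m)})(\alpha\ferr)^{1/2}-(1+\epsilon_1^{(n)})-\epsilon_5^{(g)}$. In terms of storage, the case $\rho=0$ says that (\ref{eq:feas}) is infeasible with overwhelming probability whenever $\alpha$ exceeds the Gardner--Derrida value $1/\ferr$.

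\section{Lowering the upper bound}
\label{sec:lower}

So far $\theta$ was small. The lowered bound comes from leaving $\theta$ and $\nu$ free. Put
\[
\Lambda(\theta,\nu)=\log Ee^{-\theta Y_1/2}
=\frac{\theta\nu f}{2}+\log E\exp\Big(-\frac\theta2\min\{(\kappa-Z)_+^2,\nu\}\Big).
\]
Lemma \ref{lem:all} with $r=0$, together with (\ref{eq:trunc}), gives for all $m$, $n$, $\theta>0$ and $\nu\ge0$
\begin{equation}
P\big(\text{(\ref{eq:feas}) is feasible}\big)\le(1+\theta)^{n/2}\,e^{m\Lambda(\theta,\nu)}.
\label{eq:simple}
\end{equation}
This already contains the lowered capacity bound of \cite{Sto}. We check that by a change of variables, and recover the accompanying estimate of $\xi_{wb}$ as well.

\subsection{The lifted bound on $\xi_{wb}$}

Write $c$ and $\gamma$ for the parameters $c_3^{(s)}$ and $\gamma_{wb}^{(s)}$ of \cite{Sto}, and let $\widehat\gamma=(c+\sqrt{c^2+4})/4$. The function optimized in \cite[Theorem 8]{Sto} is
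\begin{multline*}
J(c,\gamma,\nu)=-\frac c2+\widehat\gamma-\frac1{2c}\log\Big(1-\frac{c}{2\widehat\gamma}\Big)-\gamma\\
-\frac{\alpha\nu(1-f)}{4\gamma}+\frac\alpha c\log E\exp\Big(-\frac{c}{4\gamma}\min\{0,(Z+\kappa)_+^2-\nu\}\Big).
\end{multline*}
Set $\gamma_0=\widehat\gamma-c/2>0$ and $\theta=c/(2\gamma_0)$. Then $1-c/(2\widehat\gamma)=1/(1+\theta)$, so
\begin{equation}
cJ(c,\gamma,\nu)=\tfrac12\log(1+\theta)+c(\gamma_0-\gamma)+\alpha\Lambda\Big(\frac{c}{2\gamma},\nu\Big).
\label{eq:J}
\end{equation}
In particular, the right side of (\ref{eq:simple}) is exactly $e^{cnJ(c,\gamma_0,\nu)}$.

More generally, let $\rho\ge0$ and $\gamma=\gamma_0+\rho/2$. The Cauchy--Schwarz inequality applied to $G_+\le(G-\rho\sqrt n)_++\rho\sqrt n$ gives
\[
\frac{G_+^2}{\gamma}\le\frac{(G-\rho\sqrt n)_+^2}{\gamma_0}+2\rho n.
\]
Multiply by $c/4$, and use Lemma \ref{lem:all}, (\ref{eq:trunc}) and (\ref{eq:J}) in turn:
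\begin{equation}
P\big(\xi_{wb}\le\rho\sqrt n\big)\le(1+\theta)^{n/2}e^{c\rho n/2}e^{m\Lambda(c/(2\gamma),\nu)}
=e^{cn(J(c,\gamma,\nu)+\rho)}.
\label{eq:lifttail}
\end{equation}

\begin{theorem}[{\cite[Theorem 8]{Sto}}]
\label{thm:lift}
Let $H$ be as in Theorem \ref{thm:main}. Fix $\alpha>0$, $\kappa\in\R$ and $f\in[0,1)$, and suppose that
\[
\xi^{lift}:=-\inf_{c>0}\ \sup_{\gamma>0}\ \inf_{\nu\ge0}J(c,\gamma,\nu)>0.
\]
Then (\ref{eq:feas}) is infeasible with overwhelming probability. Moreover, for every constant $0\le\rho<\xi^{lift}$, one has $\xi_{wb}>\rho\sqrt n$ with overwhelming probability.
\end{theorem}

\begin{proof}
Choose $c$ with $\sup_\gamma\inf_\nu J<-\rho$. For $\gamma=\gamma_0+\rho/2$, choose $\nu$ with $J(c,\gamma,\nu)<-\rho$, and apply (\ref{eq:lifttail}). Infeasibility is the case $\rho=0$.
\end{proof}

The statement printed in \cite{Sto} has $\min_\gamma\max_\nu$ where we have $\sup_\gamma\inf_\nu$. This is a slip: in the derivation there, the two optimizations are pulled out of a negative exponent, which interchanges minimum and maximum. Read literally, the printed hypothesis never holds for $f>0$, because $\Lambda(\theta,\nu)\to\infty$ as $\nu\to\infty$.

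As an illustration only, take $\kappa=0$ and $f=0.12$. With $\theta=1.914$ and $\nu=0.7055$, the right side of (\ref{eq:simple}) decays for $\alpha$ above approximately $6.614$. This agrees with the value $6.6138$ in Table 1 of \cite{Sto}, where the Gardner--Derrida value is $6.8987$.

\section{Conclusion}
\label{sec:conc}

Both capacity bounds of \cite{Sto} follow from one fact: a Gaussian column multiplies $W$ by at most $\sqrt{1+\theta}$ on average. The choice of the incorrectly stored patterns causes no difficulty, since it enters only through a Lipschitz function and the truncation (\ref{eq:trunc}). The argument also simplifies the lowered criterion. In place of a saddle point in three parameters, a single pair $(\theta,\nu)$ with $\frac12\log(1+\theta)+\alpha\Lambda(\theta,\nu)<0$ certifies infeasibility.

Like the two theorems it reproves, the argument concerns Gaussian patterns and upper bounds. It relies on rotation invariance, so it does not address the extension to other pattern distributions suggested in \cite{Sto}.

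\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294, 2014.

\bibitem{Bou} M.~Bouten. Replica symmetry instability in perceptron networks. \emph{J. Phys. A}, 27:6021--6023, 1994.

\bibitem{CCGM} F.~Camilli, P.~Contucci, F.~Gerace, and E.~Mingione. Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281, 2026.

\bibitem{Cov} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, EC-14:326--334, 1965.

\bibitem{Gar} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.

\bibitem{GD} E.~Gardner and B.~Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A}, 21:271--284, 1988.

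\bibitem{Gor85} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{MT} M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51:926--963, 2014. arXiv:1308.5265.

\bibitem{MZZ} A.~Montanari, Y.~Zhong, and K.~Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824.

\bibitem{MZ} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

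\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Rice} S.~O. Rice. Mathematical analysis of random noise. \emph{Bell System Tech. J.}, 23:282--332, 1944, and 24:46--156, 1945.

\bibitem{ST} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem{StoGar} M.~Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

\bibitem{StoNeg} M.~Stojnic. Negative spherical perceptron. arXiv:1306.3980, 2013.

\bibitem{Sto} M.~Stojnic. Spherical perceptron as a storage memory with limited errors. arXiv:1306.3809, 2013.

\bibitem{Wen} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\end{thebibliography}

\end{document}
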